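# The price of sub-Gaussian noise in identifying near-optimal decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear-in-parameter bandit in which the learner must return, with confidence $1-\delta$, a set containing every optimal decision and only $\varepsilon$-optimal ones. We ask how the sample complexity changes when Gaussian noise is replaced by unknown sub-Gaussian noise with the same known parameter. Suppose $n$ samples suffice in expectation on a set of instances under Gaussian noise. At constant confidence, the worst-case cost is of order $n$ for i.i.d. noise, $n(\ln n)^{1/2}$ if the noise law may depend on the decision, and $n(\ln n)^{2/3}$ if it may also depend on the past. The lower bounds apply to all algorithms, on specially constructed finite decision sets of very high dimension. The upper bounds come from black-box reductions that work for every decision set, need no bound on the mean rewards, and multiply $\delta$ by at most 4. Their main ingredient turns an expected constant number of samples from any sub-Gaussian law into an exactly Gaussian variable, centred at a robust location parameter of that law.

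## 1 INTRODUCTION

Pure exploration in linear bandits is studied under several noise models. Lower bounds and sharp algorithms are often derived for Gaussian noise, whose likelihood is explicit [Kaufmann et al., 2016, Jedra and Proutiere, 2020]. Other analyses assume independent sub-Gaussian noise [Fiez et al., 2019], or only that the noise is sub-Gaussian given the past [Abbasi-Yadkori et al., 2011]. Results are usually moved between these models one algorithm at a time. For example, Maiti et al. [2026] note that their algorithms extend to independent sub-Gaussian noise.

Bhat and Amballa [2022] put two of these models side by side. Their algorithm VSBAI samples an $(L,m)$-volumetric spanner in an $f$-dimensional feature space. Their Theorem 4.4 (we refer to the version submitted for review) gives a sample complexity of order $L^2m\sigma^2\varepsilon^{-2}(f+\ln(1/\delta))$ for i.i.d. sub-Gaussian noise, and the same bound without the term $f$ for Gaussian noise. The second bound is not valid as stated, because its proof applies Gaussian concentration to a supremum without subtracting the mean. On the unit ball it contradicts the lower bound of order $f^2\sigma^2/\varepsilon^2$ in Maiti et al. [2026]. The comparison nevertheless raises a question. Can any algorithm, on any decision set, profit substantially from the noise being Gaussian?

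Existing comparison tools do not answer this. The sub-Gaussian comparison theorem [van Handel, 2025] controls convex functions of the noise. That suits fixed-design least squares, but the error probability of an arbitrary adaptive algorithm is not such a function. Lou et al. [2024] approximately convert uniform, Erlang and Laplace location models into other families, but they use the known noise law. Bernoulli factories [Keane and O'Brien, 1994, Nacu and Peres, 2005, Huber, 2016] are exact, but take bounded inputs, and Jacob and Thiery [2015] prove impossibility results for unrestricted real inputs. Here the noise law is unknown, and neither the noise nor the mean is bounded.

In this paper, we answer the question up to constant factors in the sample size and in $\delta$. Under the i.i.d. assumption of Bhat and Amballa, Gaussianity is worth only an absolute constant, on every instance. The two usual relaxations of that assumption cost factors of $(\ln n)^{1/2}$ and $(\ln n)^{2/3}$ in the worst case, and both exponents are exact. We are not aware of an earlier separation between these models. Section 2 describes the models, Section 3 gives the lower bounds, and Section 4 gives the matching reductions.

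We use the following notation. The letters $c,C$ denote positive absolute constants that may change between occurrences. The standard normal density and distribution function are $\varphi$ and $\Phi$. For measures, $P\preceq\kappa P'$ means that $P(E)\le\kappa P'(E)$ for every event $E$. We write $\langle x\rangle=1+x^2$, and $[x]_T$ for the point of $[-T,T]$ nearest to $x$. The *cost* of a procedure is the expected number of rewards it samples.

## 2 PROBLEM SETUP

At epoch $t$, the learner picks $s_t$ from a compact set $\mathcal D$ and observes

$$y_t=g_\mu(s_t)+\eta_t,\qquad g_\mu(s)=\mu^{\mathrm T}\phi(s).$$

The continuous feature map $\phi:\mathcal D\to\mathbb R^f$ is known, and $\mu\in\mathbb R^f$ is unknown. The noise scale $\sigma$ is known, and we rescale so that $\sigma=1$. A variable $\eta$ is *sub-Gaussian* if $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$. This implies $\mathbb E\eta=0$ and $\mathbb E\eta^2\le1$.

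**Assumption 1.** The $\eta_t$ are i.i.d. with an unknown sub-Gaussian law.

**Assumption 2.** The $\eta_t$ are i.i.d. $\mathcal N(0,1)$.

**Assumption 3.** Given the past and $s_t$, the noise $\eta_t$ has an unknown sub-Gaussian law that depends only on $s_t$.

**Assumption 4.** Given the past and $s_t$, the noise $\eta_t$ is sub-Gaussian.

The first two are the assumptions of Bhat and Amballa [2022]. In the order 2, 1, 3, 4, each is a special case of the next. We put

$$a_3=1/2,\qquad a_4=2/3.$$

An algorithm samples adaptively, possibly at random, until a stopping time $\tau\ge1$, and then returns a subset of $\mathcal D$.

**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-PAC under Assumption $i$* if the following holds for every $\mu\in\mathbb R^f$ and every noise satisfying that assumption. The time $\tau$ is almost surely finite and, with probability at least $1-\delta$, the returned set contains all maximizers of $g_\mu$ and only decisions whose mean is within $\varepsilon$ of the maximum.

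For $U\subseteq\mathbb R^f$, define

$$\mathrm{SC}_i(U,\delta)=\inf_{\mathcal A}\ \sup_{\mu\in U,\ \text{noise}}\mathbb E\tau .$$

The infimum is over algorithms that are $(\varepsilon,\delta)$-PAC under Assumption $i$. The supremum is over pairs of a parameter in $U$ and a noise satisfying Assumption $i$. Thus correctness is required everywhere, while speed is measured on $U$.

## 3 LOWER BOUNDS ON THE SAMPLE COMPLEXITY

Our first result shows that Gaussian guarantees do not extend at constant cost to Assumptions 3 and 4. The proof is given in Appendix A.

**Theorem 3.1.** *Let $i\in\{3,4\}$, $\varepsilon>0$ and $\delta\in(0,1)$. For every integer $n$ larger than an absolute constant, there exist a dimension $f$, a finite decision set, a feature map and a set $U\subset\mathbb R^f$ such that*

$$\mathrm{SC}_2(U,\delta)\le C\,(n+\ln(1/\delta)),\qquad \mathrm{SC}_i(U,1/4)\ge c\,n(\ln n)^{a_i}.$$

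The exponents have the following origin. Among $n$ decisions, events of probability $n^{-c}$ matter, so the noise can use outliers of size $T\approx\sqrt{\ln n}$.

Under Assumption 3, the whole mean of a decision can be hidden in such outliers. This costs the learner a factor of $T$.

Under Assumption 4, a decision with mean $K$ can also imitate one with mean zero for about $T^2/K^2$ samples. Because an outlier might follow, each sample can raise the probability of a given response by a factor of only $1+K/T$. A learner imitating Gaussian rewards must raise this probability from $e^{-K^2/2}$ to a constant, which takes about $KT$ samples. The two counts agree at $K=T^{1/3}$, where both equal $T^{4/3}\approx(\ln n)^{2/3}$.

To turn these obstructions into identification problems, we adapt the "cheat sheet" idea of Aaronson et al. [2016]. The dimension of the resulting problems is at least exponential in $n$.

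## 4 SIMULATING GAUSSIAN REWARDS

In this section, we run an algorithm designed for Gaussian noise on simulated rewards. The simulated history has a law dominated by a constant multiple of the Gaussian one. Domination preserves both small error probabilities and expected stopping times.

### 4.1 AN EXACT GAUSSIAN SAMPLER

For the law $P$ of a real random variable $X$, put

$$k(y)=\mathbb E\frac1{\langle y-X\rangle},\qquad m(P)=\frac{\int y\,k(y)^3\,dy}{\int k(y)^3\,dy}.\tag{1}$$

Shifting $P$ shifts $m(P)$ by the same amount. The next result is proved in Appendix B.

**Proposition 4.1.** *There is a single procedure with the following property. Let $X\sim P$, where $X-\theta$ is sub-Gaussian for some unknown $\theta\in\mathbb R$. From independent samples of $P$, at cost at most $C$, the procedure returns a variable whose law is exactly $\mathcal N(m(P),1/4)$. Moreover, $|m(P)-\theta|\le C$.*

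It remains to remove the offset $m(P)-\theta$.

### 4.2 IDENTICALLY DISTRIBUTED NOISE

Under Assumption 1, all decisions share one offset. We estimate it on a doubling schedule and add correlated noise that compensates for the estimation error. The proof is given in Appendix C.

**Proposition 4.2.** *Suppose Assumption 1 holds and $\gamma\in(0,1]$. There is a simulator that answers the requests $s_1,s_2,\dots$ of any algorithm with rewards $\tilde y_1,\tilde y_2,\dots$ such that:*

1. *For every $t$, the law of the first $t$ simulated epochs is at most $1+\gamma$ times their law under Assumption 2.*
2. *Answering requests up to a stopping time $\tau$ costs at most $C(\mathbb E\tau+\gamma^{-2})$.*

### 4.3 NOISE THAT DEPENDS ON THE DECISION OR THE PAST

Under the weaker assumptions, we simulate each reward separately. The proof is given in Appendix D.

**Proposition 4.3.** *Suppose Assumption $i\in\{3,4\}$ holds and $\rho\in(0,1/4]$. There is a procedure that repeatedly samples a given decision $s$ and returns a real number. Conditionally on any past, its cost is at most $C\ln^{a_i}(1/\rho)$, and the law of its output is at most $e^{3\rho}\mathcal N(g_\mu(s),1)$.*

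### 4.4 THE REDUCTION: DESCRIPTION AND ANALYSIS

**Algorithm 1** Reduction to Gaussian noise

1. **Input:** an algorithm $\mathcal A$, an index $i\in\{1,3,4\}$, and $\gamma$ if $i=1$.
2. If $i\ne1$, replace $\mathcal A$ by two independent copies that sample alternately and stop as soon as either copy stops.
3. For $t=1,2,\dots$, obtain the request $s_t$ of $\mathcal A$. Answer it using Proposition 4.2 if $i=1$, and using Proposition 4.3 with $\rho_t=1/(10t^2)$ otherwise.
4. **Output:** the set returned by $\mathcal A$ when it stops.

**Theorem 4.4.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-PAC under Assumption 2, with expected sample complexity $n(\mu)$ at $\mu$. The following hold for every $\mu$ and every admissible noise.*

1. *For $i=1$ and $\gamma\in(0,1]$, Algorithm 1 is $(\varepsilon,(1+\gamma)\delta)$-PAC under Assumption 1, and costs at most $C(n(\mu)+\gamma^{-2})$.*
2. *For $i\in\{3,4\}$, Algorithm 1 is $(\varepsilon,4\delta)$-PAC under Assumption $i$, and costs at most $Cn(\mu)\ln^{a_i}(1+n(\mu))$.*

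*Proof.* For the first part, apply Proposition 4.2 to the events $\{\tau>t\}$ and $\{\tau\le t\text{ and the output is wrong}\}$. This gives almost sure termination, error probability at most $(1+\gamma)\delta$, and $\mathbb E\tau\le2n(\mu)$. The cost bound follows.

For the second part, write $n=n(\mu)$. Under Gaussian noise, the pair of copies errs with probability at most $2\delta$. By Markov's inequality, its stopping time satisfies $\mathbb P(\tau\ge t)\le(2n/t)^2$. Since $\prod_te^{3\rho_t}\le2$, simulation at most doubles these probabilities. The cost is therefore at most

$$C\sum_{t\ge1}\min\{1,n^2/t^2\}\ln^{a_i}(1+t)\le Cn\ln^{a_i}(1+n).\qquad\square$$

In particular, every Gaussian upper bound for this problem, whether minimax or instance-dependent, holds under Assumption 1 up to absolute constants in the sample size and in $\delta$. Together with Theorem 3.1, this determines the worst-case price of each model.

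**Corollary 4.5.** *Fix $\delta\in(0,1/16]$. Let $W_i(n)$ be the supremum of $\mathrm{SC}_i(U,4\delta)$ over all $(\mathcal D,\phi,\varepsilon,U)$ with $\mathrm{SC}_2(U,\delta)\le n$. As $n\to\infty$, with constants depending only on $\delta$,*

$$W_1(n)\asymp n,\qquad W_3(n)\asymp n(\ln n)^{1/2},\qquad W_4(n)\asymp n(\ln n)^{2/3}.$$

*Proof.* Theorem 4.4 gives the upper bounds, and Theorem 3.1 gives the last two lower bounds. For the first, take two independent Gaussian arms with gap $\Delta=2\varepsilon$. Uniform sampling uses $C\Delta^{-2}\ln(1/\delta)$ samples for small $\Delta$, while error probability $1/4$ requires $c\Delta^{-2}$ [Kaufmann et al., 2016]. $\square$

## 5 CONCLUSION

We have shown that i.i.d. sub-Gaussian noise is as easy as Gaussian noise on every instance, up to absolute constants in the sample size and error probability. Dependence on the decision and dependence on the past have distinct, unbounded worst-case prices, which we have determined. Our reductions use exact real arithmetic, and their constants are large. We do not know whether the separations also occur for the minimax complexity over all of $\mathbb R^f$, or for polynomial rewards.

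## References

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. P. Bhat and C. Amballa. Identifying near-optimal decisions in linear-in-parameter bandit models with continuous decision sets. *UAI*, 2022.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016. arXiv:1308.1562.

P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 2015.

Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. *NeurIPS*, 2020.

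E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 2019.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

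## A PROOF OF THEOREM 3.1

We first build a task that is easy only under Gaussian noise, and then embed it in an identification problem.

We will use the following criterion: *if $\mathbb E\eta=0$ and $\mathbb E[\eta^2e^{\eta^2}]\le1$, then $\eta$ is sub-Gaussian.* Indeed, $e^x\le1+x+\frac12x^2e^{|x|}$ and $|\lambda\eta|\le\lambda^2/4+\eta^2$ give

$$\mathbb Ee^{\lambda\eta}\le1+\tfrac12\lambda^2e^{\lambda^2/4}\le e^{\lambda^2/2}.$$

A *probe system* consists of decisions $s=1,\dots,n$, called probes, with independent hidden types $j_s$. Type $j$ has probability $w_j$, mean reward $\theta_j$, and a law $\mathcal L_j$ for the sequence of rewards returned on successive samples. A *password* $x\in\{0,1\}^n$ is *valid* if

$$\Big|\sum_{s:\,j_s=j}\big(x_s-\Phi(-\theta_j)\big)\Big|\le n^{2/3}\quad\text{for every type }j.\tag{2}$$

Suppose there are at most $\ln n$ types and the rewards are instead Gaussian with the same means. Sample each probe once, and let $x_s$ indicate a negative reward. By Hoeffding's inequality, this password is valid with probability at least $1/2$, for every assignment of types and all large $n$.

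**Lemma A.1.** *For $i\in\{3,4\}$ and large $n$, there is a probe system with at most $\ln n$ types whose noise satisfies Assumption $i$, and an integer $N$ with $cn\ln^{a_i}n\le N\le n\ln n$, such that every strategy taking at most $N$ samples outputs a valid password with probability at most $\exp(-n^{1/4})$.*

*Proof.* Put $T=\sqrt{\ln n}/10$. Below we discard $O(\ln n)$ exceptional events. By the Hoeffding or Chernoff bounds, each has probability at most $2\exp(-2n^{1/3})$. We show that the password is invalid outside these events.

*Case $i=3$.* Let $\Delta=n^{-1/4}$ and $N=\lfloor nT/20\rfloor$. The types $j=\pm1$ are equally likely. A probe of type $j$ returns $jT$ with probability $\Delta/T$ and zero otherwise, independently at each sample. Thus $\theta_j=j\Delta$. The criterion applies, since

$$\mathbb E[\eta^2e^{\eta^2}]\le\Delta Te^{T^2}+\Delta^2e^{\Delta^2}\to0.$$

Outside an exceptional event, the strategy sees at most $n\Delta/10$ nonzero rewards. Given its history, the types of probes that have not returned a nonzero reward are independent uniform signs. Hence, outside another exceptional event,

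$$\sum_sj_s(\tfrac12-x_s)\le n\Delta/20+n^{2/3}.$$

Validity requires this sum to be at least $n(\Phi(\Delta)-\frac12)-2n^{2/3}\ge n\Delta/3-2n^{2/3}$. This is impossible for large $n$.

*Case $i=4$.* Put

$$K=T^{1/3},\quad \ell=\lfloor KT/4\rfloor,\quad q=e^{-2K^2},\quad r=e^{-2T^2},\quad N=\lfloor n\ell/10\rfloor .$$

Then $\ell\asymp(\ln n)^{2/3}$ and $q^\ell r\ge e^{-5T^2/2}=n^{-1/40}$.

Type $*$ has probability $1/2$ and always returns zero. The other types are pairs $(t,e)$ with $0\le t<\ell$ and $e\in\{0,1\}$. Each has probability $1/(4\ell)$ and mean $K$, and behaves as follows.

- Each of its first $t$ rewards, provided all its earlier rewards were zero, equals $0$, $2K$ or $K$ with probabilities $q$, $q$ and $1-2q$.
- If $e=1$ and its first $t$ rewards were zero, the next reward equals $0$, $K+T$ or $K$ with probabilities $\frac{rT}{K+T}$, $\frac{rK}{K+T}$ and $1-r$.
- Every other reward equals $K$.

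Each conditional mean is $K$. The criterion applies because $2K^2e^{-K^2}\le1$ and $T^2e^{-T^2}\le1$.

Let $\omega^t$ be the sequence of $t$ zeros followed by $K,K,\dots$. Let $\tilde\omega^t$ be obtained from it by changing entry $t+1$ to $K+T$. Then $\mathcal L_{0,0}=\delta_{\omega^0}$ and

$$\mathcal L_{t,1}-\mathcal L_{t,0}=q^tr\Big(\frac T{K+T}\delta_{\omega^{t+1}}+\frac K{K+T}\delta_{\tilde\omega^t}-\delta_{\omega^t}\Big).\tag{3}$$

Generate all reward sequences in advance. They are i.i.d. with the finitely supported law $\nu=\sum_jw_j\mathcal L_j$, and $\nu(\omega^\ell)\ge n^{-1/30}$. On the support of $\nu$, define

$$F(\omega)=\frac{\#\{s:\text{ probe }s\text{ has sequence }\omega\text{ and }x_s=1\}}{n\nu(\omega)}.$$

Condition on the sequences and on the strategy's randomness. The password is then fixed, and the types are independent. By Bayes' rule, the conditional mean of $\sum_{s:j_s=j}x_s$ is $nw_j\int F\,d\mathcal L_j$. Outside exceptional events, this sum is within $n^{2/3}$ of its conditional mean, and the number of probes of type $j$ is within $n^{2/3}$ of $nw_j$. Validity therefore implies

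$$\Big|\int F\,d\mathcal L_j-\Phi(-\theta_j)\Big|\le12\ell n^{-1/3}\le n^{-1/4}\quad\text{for all }j.$$

In particular, $F(\omega^0)\le e^{-K^2/2}+n^{-1/4}$. Since $F\ge0$, identity (3) gives

$$F(\omega^{t+1})\le(1+K/T)\big(F(\omega^t)+2n^{-1/5}\big).$$

Iterating, we obtain

$$F(\omega^\ell)\le e^{K^2/4}\big(e^{-K^2/2}+3\ell n^{-1/5}\big)\to0.\tag{4}$$

On the other hand, let $I$ consist of the probes that have $x_s=1$, were sampled at most $\ell$ times, and whose sequences begin with $\ell$ zeros. At most $n/10$ probes are sampled more than $\ell$ times. So (2) for type $*$ gives $|I|\ge n/4-2n^{2/3}-n/10\ge n/8$.

Now condition instead on the strategy's randomness, its history, and the first $\ell$ entries of every sequence. This determines $I$. The probes in $I$ have sequence $\omega^\ell$ independently, each with probability

$$\frac{\nu(\omega^\ell)}{\nu(\omega^\ell)+1/2}\ge\nu(\omega^\ell).$$

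Outside one last exceptional event, $|I|\ge n/8$ therefore implies $F(\omega^\ell)\ge1/16$. This contradicts (4). $\square$

**Proof of Theorem 3.1.** Take the probe system and the integer $N$ from Lemma A.1.

*The decision set.* Choose $d\ge N+1$ so that the maximum of $d$ independent standard normals exceeds $21\sqrt{N+1}$ with probability at least $0.99$. Let $f=n+2^n+d$, and let $\phi$ be the inclusion map.

The set $\mathcal D\subset\mathbb R^f$ contains the coordinate vectors. We call these the $n$ *probes*, the $2^n$ *locks* (one per password), and the $d$ *answers*. It also contains $2f$ *checks*. These are the rows of the $2f\times f$ Cauchy matrix $(1/(a+b))_{a,b}$, scaled to have norm at most 1.

Call answers and checks *main* decisions, and let $\psi(s)\in\mathbb R^d$ be the last block of $s$. Every square submatrix of a Cauchy matrix is nonsingular. This has two consequences.

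- The vectors $\psi(s)$ of any $d$ or fewer main decisions are linearly independent.
- Any $f$ checks span $\mathbb R^f$. Hence there is $\Gamma\ge1$ such that $\|g_\zeta\|_\infty\le\Gamma\max_{s\in I}|g_\zeta(s)|$ for every $\zeta$ and every set $I$ of $f$ checks.

*The instances.* Choose a compact set $V\subset\mathbb R^d$ of standard Gaussian measure at least $0.98$, and $g_0>0$, with the following property. For $v\in V$, the largest value of $\psi(s)^{\mathrm T}v$ over $s\in\mathcal D$ is at least $21\sqrt{N+1}$, and it exceeds the value at every other decision by at least $g_0$. This is possible because ties among main decisions have probability zero.

Partition $V$ into nonempty Borel cells $V_1,\dots,V_J$ of diameter at most $g_0/(20\Gamma)$, and pick $v^l\in V_l$. For each assignment of types and each $v\in V_l$, define $\mu$ as follows.

- Probe $s$ has coordinate $\theta_{j_s}$.
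- A lock has coordinate $Hl$ if its password is valid, and zero otherwise.
- The last block is $Sv$.

Let $U$ be the set of these vectors. The numbers $H$ and then $S$ will be taken large. The first two blocks contribute at most some $F_0$ in absolute value to any mean reward, and $F_0$ does not depend on $S$.

*The Gaussian algorithm.* Repeat the following for at most $R$ rounds. Sample every probe once, form the password described after (2), and sample its lock. Divide that reward by $H$ and round it to an integer $l$. Leave the loop if $1\le l\le J$.

If such an $l$ is found, put $\hat\mu=(0,0,Sv^l)$ and $B=Sg_0/(5\Gamma)$. Sample $\lceil\log_{3/2}(2/\delta)\rceil$ independent uniformly chosen checks. If every reward is within $B$ of the value of $g_{\hat\mu}$, return the maximizer of $g_{\hat\mu}$.

In all other cases, use a fallback. Sample every decision equally often, enough to estimate all means within $\varepsilon/4$ with probability $1-\delta/2$. Return the decisions whose estimates are within $\varepsilon/2$ of the largest. This is correct whenever the estimates are that accurate, as in Proposition 4.1 of Bhat and Amballa [2022].

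Consider any $\mu\in\mathbb R^f$. If $\|g_\mu-g_{\hat\mu}\|_\infty\le2\Gamma B$, then the two functions have the same unique maximizer, because $4\Gamma B<Sg_0$. Otherwise, they differ by more than $2B$ on at least half of the checks. Each test is then passed with probability at most $2/3$, provided $B\ge2$. The algorithm is thus $(\varepsilon,\delta)$-PAC.

Now let $\mu\in U$. Each round produces a valid password with probability at least $1/2$. If the correct $l$ is decoded, then $\|g_\mu-g_{\hat\mu}\|_\infty\le B/4+F_0\le B/2$ for large $S$. By choosing $R$, $H$ and $S$ large, in that order, we make the probability of the fallback arbitrarily small, uniformly on $U$. The fallback's sample size does not depend on these choices, so we can make its expected cost at most 1. The expected number of rounds is at most 3. This proves the first inequality.

*The lower bound.* Suppose an algorithm is $(\varepsilon,1/4)$-PAC under Assumption $i$ and has $\mathbb E\tau\le N/10$ on $U$, for every admissible noise.

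Draw the types at random, and draw $v\sim\mathcal N(0,I_d)$ independently. If $v\notin V$, set all lock coordinates to zero. Let the probes respond as in Lemma A.1, and let all other decisions respond without noise.

Run the algorithm for at most $N$ samples. If it has returned a nonempty set, sample the first element of that set. Let $E$ be the event that some main decision returns a reward of at least $20S\sqrt{N+1}$. For large $S$ and $v\in V$, every $\varepsilon$-optimal decision is a main decision with such a reward. Hence

$$\mathbb P(E)\ge0.98\,(1-1/4-1/10)>0.6.\tag{5}$$

We now modify the environment twice.

First, let each main decision return exactly $S\psi(s)^{\mathrm T}v$. To compare the environments, condition on the types, the probe sequences, the algorithm's randomness, and the cell containing $v$. We count $V^c$ as a cell and ignore null cells. The modification then shifts each main reward by a fixed number of magnitude at most $F_0$.

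Fix a set $I$ of at most $N+1$ main decisions. Consider the event that $E$ occurs and that $I$ is exactly the set of main decisions sampled. This event is determined by the rewards on $I$. By linear independence, $(\psi(s)^{\mathrm T}v)_{s\in I}$ has a density given the cell. The modification translates this vector by at most $F_0/S$ in each coordinate, and translation is continuous in $L^1$. There are finitely many sets $I$ and cells. So for large $S$, chosen independently of the algorithm, the modification changes $\mathbb P(E)$ by at most $0.1$.

Second, let all locks return zero. The runs before and after this modification agree until a valid lock is sampled. In the final environment, only probes carry information about the types. By Lemma A.1 and a union bound over epochs, a valid lock is sampled with probability at most $(N+1)\exp(-n^{1/4})\le0.1$.

In the final environment, let $\Pi$ be the orthogonal projection onto the span of the sampled vectors $\psi(s)$. Each new direction reveals a conditionally standard normal coordinate of $v$, so $\mathbb E\|\Pi v\|_2^2\le N+1$. The event $E$ requires $\|\Pi v\|_2\ge20\sqrt{N+1}$, and therefore has probability at most $1/400$.

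Thus the original probability of $E$ is at most $0.2+1/400$, contradicting (5). Hence $\mathrm{SC}_i(U,1/4)\ge N/10$. $\square$

## B PROOF OF PROPOSITION 4.1

A *$p$-coin* is a procedure that returns 1 with probability $p$ and 0 otherwise, independently at each toss. Products and complements of coins are immediate. Costs of nested procedures combine by Wald's identity.

The next lemma collects known constructions. Part 1 is Theorem 1 of Huber [2016]. Part 2 combines a Bernoulli race [Dughmi et al., 2017] with the series method of Nacu and Peres [2005]. Part 3 is the algorithm of Mendo [2019], with the exponent supplied by a coin.

**Lemma B.1.**

1. *For known $A>1$ and $\kappa\in(0,1)$ with $Ap\le1-\kappa$, an $Ap$-coin can be made from at most $9.5A/\kappa$ expected tosses of a $p$-coin. (For $A\le1$, one toss suffices.)*
2. *If $v>0$ and $u\le v/2$, a $(u/v)$-coin can be made from at most $C/v$ expected tosses of a $u$-coin and a $v$-coin.*
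3. *If $p>0$, a $p^\beta$-coin can be made from at most $1/p$ expected tosses each of a $p$-coin and a $\beta$-coin.*

*Proof of parts 2 and 3.* Repeatedly toss one of the $u$- and $v$-coins, chosen uniformly, until a 1 appears. It comes from the $u$-coin with probability $r=u/(u+v)\le1/3$, after $2/(u+v)$ expected tosses. Part 1 gives a $2r$-coin, and $u/v=\sum_{j\ge1}2^{-j}(2r)^j$. So draw $j$ with probability $2^{-j}$, and multiply $j$ tosses of the $2r$-coin.

For part 3, in round $j=1,2,\dots$, return 1 if a $p$-coin shows 1. Otherwise, return 0 if a $(\beta/j)$-coin shows 1. By the binomial series, the probability of returning 1 is

$$p\sum_{t\ge0}(1-p)^t\prod_{j=1}^t(1-\beta/j)=p^\beta.\qquad\square$$

**Proof of Proposition 4.1.** We build a coin whose probability is a Gaussian function of $z$, and use it in rejection sampling. All constants used by the procedure are absolute.

*Step 1: estimates.* We repeatedly use $\langle x+y\rangle\le2\langle x\rangle\langle y\rangle$. This inequality and Jensen's inequality give

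$$\frac1{2\langle y-\theta\rangle}\le k(y)\le\frac4{\langle y-\theta\rangle}.\tag{6}$$

One sample gives a $k(y)$-coin. One sample plus an independent standard Cauchy variable gives a draw from the density $k/\pi$.

Put $m=m(P)$ and $J=\pi^{-1}\int k^3$. By (6), $J\ge c$ and $|m-\theta|\le C$, and the density proportional to $k^3$ has variance at most $C$. Hence

$$Q(z):=\frac1{\pi J}\int\langle y-z\rangle k(y)^3dy=(z-m)^2+Q_0,\qquad1\le Q_0\le C.\tag{7}$$

A $J$-coin costs three samples: draw $Y\sim k/\pi$ and multiply two $k(Y)$-coins.

Fix $z$, and put $p=e^{-1}\mathbb Ee^{-(z-X)^2}$ and $L=\ln(1/p)$. One sample gives a $p$-coin or an $(ep)$-coin. We have

$$\langle z-\theta\rangle/3\le L\le2\langle z-\theta\rangle.\tag{8}$$

The upper bound is Jensen's inequality. For the lower bound, use $-(z-X)^2\le\lambda(X-z)+\lambda^2/4$ with $\lambda=2(z-\theta)/3$. Sub-Gaussianity then gives $\mathbb Ee^{-(z-X)^2}\le e^{-(z-\theta)^2/3}$. By (7) and (8), $c\le Q(z)/L\le C$.

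*Step 2: a coin proportional to $Q(z)/L$.* Note that

$$1/L=\int_0^\infty e^{-t}(ep)^t\,dt.$$

Draw an exponential variable $t$, and toss an $(ep)^t$-coin, using Lemma B.1(3) for the fractional part of $t$. This gives a $(1/L)$-coin of cost $C/p$.

By (6) and (8), $\langle y-z\rangle k(y)/L\le24$ for all $y$. Fix $c_1\le1/48$ small enough that also $c_1Q(z)/L\le1/2$.

Draw $Y\sim k/\pi$ and toss a $k(Y)$-coin. If it shows 0, return 0. Otherwise, use Lemma B.1(1) to multiply a $(k(Y)/L)$-coin by the known number $c_1\langle Y-z\rangle$, and return the result. This is a $(c_1JQ(z)/L)$-coin. Its cost is at most

$$\frac Cp\Big(1+\int\langle y-z\rangle k(y)^2dy\Big)\le\frac{C\langle z-\theta\rangle}p\le\frac C{p^2}.$$

Dividing by $J$ with Lemma B.1(2) gives an $\alpha$-coin of cost $C/p^2$, where

$$\alpha=c_1Q(z)/L\in[c_2,1/2]$$

for an absolute constant $c_2>0$.

*Step 3: a Gaussian coin of constant cost.* Fix an integer $M$ with $Mc_2\ge6$ and $Mc_1\ge1$, and put $\beta=(M\alpha-3)/(M-3)$. Then

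$$1-\beta=\frac M{M-3}(1-\alpha)\le1-\frac3{M-3}.$$

Lemma B.1(1) gives a $\beta$-coin of cost $C/p^2$. Lemma B.1(3) then gives a $p^\beta$-coin of cost $C/p^3$.

Toss three $p$-coins, and return 0 unless all show 1. If they do, return the product of $M-3$ tosses of the $p^\beta$-coin. The expensive stage is reached with probability $p^3$, so the total cost is at most $C$, uniformly in $z$. The probability of returning 1 is

$$a(z)=p^{3+(M-3)\beta}=p^{M\alpha}=\exp\big(-Mc_1Q(z)\big).$$

*Step 4: rejection sampling.* By (6) and (7), there is an absolute $c_3\in(0,1)$ with $c_3a(z)\le k(z)/2$ for all $z$. Lemma B.1(2) gives a $(c_3a(z)/k(z))$-coin of cost $C/k(z)$.

Draw $Z\sim k/\pi$ and toss an $a(Z)$-coin. If it shows 1, toss a $(c_3a(Z)/k(Z))$-coin, and accept $Z$ if that also shows 1. A trial costs at most $C+C\int a\le C$. The sub-probability density of an accepted value is $c_3a(z)^2/\pi$, whose integral is at least $c$ by (7).

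Repeating until acceptance therefore costs at most $C$, and returns a draw from $\mathcal N(m,1/(4Mc_1))$. Add independent Gaussian noise to raise the variance to $1/4$. $\square$

## C PROOF OF PROPOSITION 4.2

Let $b$ be the value of $m$ at the common noise law. At any decision $s$, Proposition 4.1 produces $\mathcal N(g_\mu(s)+b,1/4)$.

**Lemma C.1.** *For every integer $N\ge1$, at cost $CN$ one can generate $\hat b\sim\mathcal N(b+b',1/N)$, where $|b'|\le C/N$.*

*Proof.* At a fixed decision, let $\xi$ be an output of Proposition 4.1 minus a fresh reward. Then $\mathbb E\xi=b$, and $(\xi-b)/2$ is sub-Gaussian. Put $W=(\xi_1+\dots+\xi_N)/(2\sqrt N)$, using independent copies. Its centred version $W_0$ is sub-Gaussian.

Apply Proposition 4.1 to independent copies of $W$, and multiply the output by $2/\sqrt N$. It remains to show that $|m(P_0)|\le C/\sqrt N$, where $P_0$ is the law of $W_0$.

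Let $k$ be the function (1) for $P_0$. We use Lindeberg's argument, replacing the summands of $W_0$ by their negatives one at a time. The first two moments of each summand are unchanged, its third absolute moment is at most $CN^{-3/2}$, and $1/\langle x\rangle$ has a bounded third derivative. Hence $|k(y)-k(-y)|\le C/\sqrt N$ for all $y$. By (6),

$$\Big|\int yk^3\Big|=\frac12\Big|\int y\big(k(y)^3-k(-y)^3\big)dy\Big|\le\frac C{\sqrt N}\int\frac{|y|}{\langle y\rangle^2}dy .$$

Since $\int k^3\ge c$, the lemma follows. $\square$

**Proof of Proposition 4.2.** Maximizing the ratio of the densities shows that

$$\mathcal N(b',v)\preceq e^\beta\mathcal N(0,(1+\beta)v)\quad\text{whenever }|b'|\le\beta\sqrt v,\ \beta>0.\tag{9}$$

Divide the requests into consecutive blocks of lengths $n_j=2^jn_0$, $j\ge0$. When block $j$ begins, generate $\hat b_j$ by Lemma C.1 with $N=4n_j$. By (9), the law of $\hat b_j-b$ is at most

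$$e^{\beta_j}\,\mathcal N\Big(0,\frac{1+\beta_j}{4n_j}\Big),\qquad\beta_j=C/\sqrt{n_j}.\tag{10}$$

Choose $n_0=\lceil C\gamma^{-2}\rceil$ so that $\exp(\sum_j\beta_j)\le1+\gamma$. In particular, $\beta_j\le1$.

Also generate an independent centred Gaussian vector $(V_t)$, indexed by the block, with covariance

$$\frac34I-\frac{1+\beta_j}{4n_j}\mathbf 1\mathbf 1^{\mathrm T}.$$

This matrix is positive definite. On request $s_t$, obtain $Z_t$ from Proposition 4.1 and answer

$$\tilde y_t=Z_t-\hat b_j+V_t.$$

Given the past, $Z_t-g_\mu(s_t)-b$ has law $\mathcal N(0,1/4)$. These errors are therefore i.i.d., and independent of the offset estimates, the vectors $V$, and the algorithm's randomness.

If each $\hat b_j-b$ had exactly the normal law in (10), the rank-one terms in the covariances would cancel. The variables $\tilde y_t-g_\mu(s_t)$ would then be i.i.d. standard normal. By (10), their actual joint law over any finite horizon is at most $1+\gamma$ times that law. The simulated history is a function of these variables and the algorithm's randomness, which proves part 1.

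Each $Z_t$ costs at most $C$. The blocks begun by time $\tau$ have total length at most $2(\tau+n_0)$. Wald's identity gives part 2. $\square$

## D PROOF OF PROPOSITION 4.3

We need two lemmas. The first chooses weights as a bettor would, in the spirit of Huber [2016] and Waudby-Smith and Ramdas [2024]. The second uses the standard Poisson construction of an exponential coin.

**Lemma D.1.** *Let $B\ge1$. Suppose successive observations satisfy $|\xi_t|\le B$ and $\mathbb E[|\xi_t|\mid\text{past}]\le1/2$, and their conditional means lie within $\rho'$ of a number $\beta$. From at most $CB$ observations in expectation, one can generate a bit whose probability of being 1 is within $\rho'$ of $1/2+\beta/4$.*

*Proof.* Define recursively

$$S_t=\sum_{j\le t}h_j\xi_j,\qquad r_t=1-\sum_{j\le t}h_j,\qquad u_t^\pm=2-r_t\pm S_t,$$

$$h_t=\min\Big\{r_{t-1},\ \frac{u_{t-1}^+}{12B},\ \frac{u_{t-1}^-}{12B}\Big\}.$$

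Stop when $r_t=0$.

We have $u_0^\pm=1$ and $u_t^\pm=u_{t-1}^\pm+h_t(1\pm\xi_t)$. Each relative increment has magnitude at most $1/6$. So $u_t^\pm>0$, and consequently $|S_t|<2$ and $u_t^+u_t^-\le4$.

Conditionally on the past, $1\pm\xi_t$ has mean at least $1/2$ and second moment at most $3B$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathbb E\big[\ln(u_t^\pm/u_{t-1}^\pm)\mid\text{past}\big]\ge\frac{h_t}{4u_{t-1}^\pm}.$$

Thus $\ln(u_t^+u_t^-)$ has nonnegative drift, and drift at least $1/(48B)$ at every step except the last. It starts at zero and never exceeds $\ln4$. The expected number of steps is therefore at most $1+48B\ln4$.

The weights are predictable and sum to 1. By optional stopping for a bounded martingale, the final sum $S$ satisfies $|\mathbb ES-\beta|\le\rho'$. Return 1 with probability $1/2+S/4$. $\square$

**Lemma D.2.** *For any $p\in[0,1]$, a draw from $\mathcal N(p,1)$ can be made from at most $C$ expected tosses of a $p$-coin.*

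*Proof.* Draw $Z$ with density proportional to $e^{-z^2/2+\max(z,0)}$. Toss the coin a Poisson number of times, with mean $|Z|$. If $Z\ge0$, accept when all tosses show 1. If $Z<0$, accept when all show 0.

The acceptance probability is $e^{pZ-\max(Z,0)}\ge e^{-|Z|}$. So an accepted value has law $\mathcal N(p,1)$, and repeating until acceptance takes at most $C$ expected tosses. $\square$

**Proof of Proposition 4.3.** Write $\theta=g_\mu(s)$ and $\Lambda=\ln(1/\rho)$. All statements are conditional on the past.

Steps 1 and 2 produce, at cost $C\Lambda^{a_i}$, a variable within total variation distance $\rho$ of $\mathcal N(\theta,1/2)$. For these steps we may assume that $\rho$ is below any given absolute constant. Step 3 upgrades this to domination.

*Step 1: Assumption 3.* The rewards at $s$ are i.i.d. with some law $P$. Let $X$ be a reward, and let $Z\sim\mathcal N(m(P),1/4)$ be an independent output of Proposition 4.1.

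Choose an absolute $C_1$ with $\mathbb E|X-Z|\le C_1/2$, and put

$$\xi=[X-Z]_T/C_1,\qquad T=C\sqrt\Lambda,\qquad\beta=\mathbb E\xi.$$

The sub-Gaussian tail bound gives $|C_1\beta-(\theta-m(P))|\le\rho$.

Lemma D.1, with $\rho'=0$, gives an exact $(1/2+\beta/4)$-coin of cost $CT$. Apply Lemma D.2 a constant number of times. By averaging, rescaling and adding Gaussian noise, we obtain $\mathcal N(C_1\beta,1/4)$. Adding a fresh copy of $Z$ gives $\mathcal N(m(P)+C_1\beta,1/2)$, which is within $\rho$ of the target. The cost is $C\Lambda^{1/2}$.

*Step 2: Assumption 4.* Put $K=\Lambda^{1/6}$ and $T=C\sqrt\Lambda$. Let $A$ be the average of $\lceil10\Lambda^{2/3}\rceil$ rewards. Then

$$\mathbb P(|A-\theta|>K)\le2e^{-5\Lambda}\le\rho^4.$$

From further rewards $X_t$, form $\xi_t=[X_t-A]_T/(4K)$. If $|A-\theta|\le K$, these satisfy Lemma D.1 with

$$B=\frac T{4K},\qquad\beta=\frac{\theta-A}{4K},\qquad\rho'=\rho^4.$$

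We thus obtain bits of conditional cost $CT/K$ each, whose conditional probabilities are within $\rho^4$ of $p=1/2+(\theta-A)/(16K)$.

Use these bits to run Lemma D.2 a total of $\lceil512K^2\rceil$ times, and let $\bar G$ be the average of the results. With ideal $p$-coins, $A+16K(\bar G-1/2)$ is normal with mean $\theta$ and known variance at most $1/2$. Add Gaussian noise to make the variance $1/2$, and return the result. If the procedure reaches $\lceil\rho^{-2}\rceil$ samples, stop it and return zero.

Given $A$ with $|A-\theta|\le K$, couple the bits to ideal coins so that each pair disagrees with conditional probability at most $\rho^4$. The ideal run uses at most $CK^2$ expected tosses. So the probability of an inaccurate $A$ or of any disagreement is at most $CK^2\rho^4$. Because of the cap, this event contributes at most $C$ to the cost.

The remaining cost is at most

$$C\Lambda^{2/3}+CK^2\cdot T/K\le C\Lambda^{2/3}.$$

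By Markov's inequality, the cap is reached with probability at most $C\Lambda^{2/3}\rho^2$. The total variation error is therefore at most $\rho$.

*Step 3: domination.* Let $\rho\le1/4$, and put $R=4\sqrt\Lambda$ and $\rho_1=\rho\,\varphi(2R)$. Then $\ln(1/\rho_1)\le C\Lambda$.

Run Step 1 or Step 2 with error $\rho_1$, and add independent $\mathcal N(0,1/2)$ noise. The result $Y$ has a density bounded both by 1 and by $\varphi(z-\theta)+\rho_1$. Next, let $\bar X$ be the average of eight further rewards, and accept $Y$ if $|Y-\bar X|\le R$.

We bound the sub-probability density of an accepted value in two ranges.

- If $|z-\theta|\le2R$, it is at most $(1+\rho)\varphi(z-\theta)$, by the choice of $\rho_1$.
- If $|z-\theta|>2R$, acceptance requires $|\bar X-\theta|\ge|z-\theta|/2$. The density is then at most $2e^{-(z-\theta)^2}\le\varphi(z-\theta)$.

Rejection requires $|Y-\theta|>R/2$ or $|\bar X-\theta|>R/2$. It has probability at most $\rho_1+2\rho^2+2\rho^{16}\le\rho$.

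Repeat until acceptance. These bounds hold for each trial given the earlier ones. The total cost is therefore at most $C\Lambda^{a_i}$, and the output law is at most

$$\frac{1+\rho}{1-\rho}\,\mathcal N(\theta,1)\preceq e^{3\rho}\,\mathcal N(\theta,1).\qquad\square$$
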